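\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The Complexity of Least Squares Phase Retrieval from\\ Short-Time Fourier Transform Magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding the signal whose short-time Fourier transform (STFT) magnitude is closest to given data. This least-squares (LS) problem is central to ptychography and to audio synthesis, where it is treated by relaxations and local search. We prove that it is NP-hard even when the window is prescribed and only the data vary. First, fitting intensities is hard for every window that meets a mild invertibility condition and does not nearly saturate an uncertainty principle. Some exception is necessary: if the window generates an equiangular frame, one eigenvector gives the exact solution. Second, the Griffin--Lim problem is strongly NP-hard for the Hann window with 75\% overlap. Third, for a fixed window in any dimension we obtain a dichotomy. The problem is tractable if the support of the window lies on a line, and otherwise it is strongly NP-hard at polynomially small noise levels. Finally, we construct windows for which even noise-free recovery is NP-hard, at every step size.
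\end{abstract}

\section{Introduction}

Estimating a signal from the magnitude of its short-time Fourier transform (STFT) is a basic task in speech processing \cite{GL} and in ptychographic imaging \cite{RB,TG}. Measured or modified data are almost never the STFT magnitude of any signal, so one looks for the best fit in the least-squares (LS) sense. Fitting the squared magnitudes gives the maximum likelihood estimator under Gaussian noise. Fitting the magnitudes themselves is the problem posed by Griffin and Lim \cite{GL}.

Bendory and Eldar \cite{BE} wrote the first problem as a family of circulant LS problems coupled by a rank-one constraint. They dropped the constraint, inverted the circulant systems and extracted an eigenvector. This recovers every signal from noise-free data, provided that the window moves one sample at a time and that the circulant matrices are invertible. Related work has produced uniqueness and conditioning results \cite{ESM,BF,Bar,Li}, semidefinite relaxations \cite{SS,JEH}, non-convex methods \cite{BEB}, and algorithms based on angular synchronization \cite{IPSV,FKM}. None of these is known to solve the LS problem for general data. It is natural to ask whether the structure of the STFT, which makes the noise-free problem linear, permits an exact and efficient solution.

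Phase retrieval is often described as NP-hard, but the known reductions do not answer this question. In \cite{FMNW,Mei} the hard instance is written into the measurement vectors. In \cite{SC} there is a single Fourier transform together with a prescribed time sample. Quadratic optimization over unimodular vectors is hard for general matrices \cite{ZH}, and magnitude fitting is a special case of it \cite{WdM}, which gives no lower bound. Once the window is prescribed, all measurement vectors are fixed, and a reduction may choose only the data. We know of no earlier hardness result in this setting.

In this paper we prove four such results.
\begin{itemize}
\item Theorem \ref{th:all} shows that the rank-one LS problem of \cite{BE} is hard \emph{window by window}. It covers rectangular windows, random windows, and every window with $W$ consecutive non-zero entries, $N^\epsilon\le W\le N^{1-\epsilon}$, where $N$ is the signal length. Among the windows admitted by the LS algorithm of \cite{BE}, it omits only those that nearly saturate an uncertainty principle. Equiangular windows saturate it, and for them the eigenvector of \cite{BE} is exactly optimal.
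\item Theorem \ref{th:GL} shows that the Griffin--Lim problem is strongly NP-hard in its standard configuration, for complex and for real signals.
\item Theorem \ref{th:dim} classifies all fixed windows in all dimensions. In particular, both LS problems are strongly NP-hard for every two-dimensional probe whose support is not on a line, even at polynomially small noise levels.
\item Theorem \ref{th:exact} shows that neither hypothesis of the noise-free theorem of \cite{BE} can be removed unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}
These are worst-case statements. The hard data of Theorem \ref{th:all} are large and may be negative, as the additive noise model allows. In the other three theorems they are non-negative.

Section \ref{sec:form} states the problems and collects the tools. Section \ref{sec:main} contains the theorems and their proofs. Section \ref{sec:concl} lists the questions that remain open.

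\section{Problem Formulation}\label{sec:form}

Signals are indexed by $\Z_N$. For a window $g$, a step $L$ and a transform length $K$, both dividing $N$, the STFT of $x\in\C^N$ is
\begin{equation}
X[m,k]=\sum_{n\in\Z_N}x[n]\,\overline{g[n-mL]}\,e^{-2\pi i kn/K},\qquad 0\le m<N/L,\quad 0\le k<K.
\end{equation}
Unless stated otherwise, $L=1$ and $K=N$. This is the model of \cite{BE}, after reflecting and conjugating the window. We call $m$ a \emph{section} and $|X|^2$ the \emph{spectrogram}. Given real data $Y$, we wish to minimize
\begin{equation}
f_I(x)=\sum_{m,k}\big(|X[m,k]|^2-Y[m,k]\big)^2
\quad\text{or, if }Y\ge0,\quad
f_A(x)=\sum_{m,k}\big(|X[m,k]|-\sqrt{Y[m,k]}\big)^2 .
\end{equation}
Following \cite{BE}, let $x_\ell[n]=x[n]\overline{x[n+\ell]}$, let $z_\ell[m]=\frac1N\sum_kY[m,k]e^{-2\pi ik\ell/N}$, and let $G_\ell$ be the circulant matrix with entries $\overline{g[n-m]}g[n-m+\ell]$. Parseval's identity, applied in each section, gives
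\begin{equation}\label{eq:lag}
f_I(x)=N\sum_{\ell\in\Z_N}\|z_\ell-G_\ell x_\ell\|^2 .
\end{equation}
Thus, minimizing $f_I$ is the rank-one LS problem of \cite{BE}.

We call a minimization problem \emph{NP-hard} if it is NP-hard to compute its value within $N^{-C}$ for some constant $C$. It is then equally hard to find a signal whose loss is that close to optimal. It is \emph{strongly} NP-hard if this holds for polynomially bounded data. The entries of the window are assumed to be available to any requested precision. Since $\sqrt{\min f_I}$ and $\sqrt{\min f_A}$ are $1$-Lipschitz in $Y$ and $\sqrt Y$, respectively, rounding the data to polynomially many bits is harmless.

Our reductions start from 3-coloring, which is NP-complete for connected planar graphs \cite{GJS}. Colors are represented by cube roots of unity, so that each edge prescribes an angle up to its sign. Such unsigned constraints were used for hardness proofs by Saxe \cite{Saxe}. Throughout, $\G$ is a connected graph, and $q$ is its number of vertices plus its number of edges. For $u\in\C^q$, indexed by the vertices and the edges, put
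\[
H(u)=\sum_{e=vw}|u_v+u_w+u_e|^2 .
\]

\begin{lemma}\label{lem:col}
If $\G$ is 3-colorable, then $H$ vanishes at a vector of cube roots of unity. Otherwise, for an absolute constant $c>0$:
\begin{enumerate}
\item For every unimodular $u$, some edge $vw$ has $|\re(u_v\bar u_w)+\frac12|\ge c/q$.
\item For every $u\in\C^q$, we have $\sum_j(|u_j|^2-1)^2+H(u)\ge c/q^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the colorable case, give each edge the color that its endpoints miss. Next, suppose that every edge angle is within $\gamma$ of $\pm2\pi/3$. Rotate $u$ so that one vertex has the value $1$. Along a spanning tree, every $u_v$ is then within angle $q\gamma$ of a cube root of unity. These roots form a proper coloring if $(2q+1)\gamma<2\pi/3$, which proves the first claim.

If the sum in the second claim is $\gamma^2<1$, then normalizing $u$ moves each entry by at most $\gamma$. The normalized vector satisfies $\big||u_v+u_w|-1\big|\le4\gamma$ on every edge, and the first claim applies.
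\end{proof}

We also need the visibility representation of a planar graph \cite{RT,TT}. It is computable in polynomial time. It draws the vertices as disjoint vertical segments, and each edge as a horizontal segment that joins its endpoints and meets no other vertex. By slightly lengthening the vertical segments, perturbing all coordinates and replacing them by their ranks, we obtain the following form.

\begin{lemma}\label{lem:draw}
For planar $\G$, one can compute distinct integers $s_v$, integer intervals $I_v$ and distinct integers $t_e$, all in $[1,O(q)]$, with the following properties. For every edge $e=vw$, we have $t_e\pm1\in I_v\cap I_w$, and $t_e\notin I_{v'}$ whenever $s_{v'}$ is strictly between $s_v$ and $s_w$.
\end{lemma}

We end this section with some notation. The letters $c,C$ denote positive constants that may change from line to line. Assume that $\|g\|=1$. For $\lambda=(m,k)\in\Z_N^2$, let $\pi(\lambda)x[n]=e^{2\pi ikn/N}x[n-m]$ and $g_\lambda=\pi(\lambda)g$. Define
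\[
\A(M)[\lambda]=g_\lambda^*Mg_\lambda,\qquad Q(x)=\sum_\lambda|\ip{x}{g_\lambda}|^4,\qquad p(\mu)=|g^*\pi(\mu)g|^2,\qquad P=\sum_\mu p(\mu)^2 .
\]
Here $p$ is the squared modulus of the ambiguity function. The numbers $p(\ell,k)$, $k\in\Z_N$, are the squared singular values of $G_\ell$.

The matrices $\pi(\mu)/\sqrt N$ form an orthonormal basis, and $\pi(\lambda)^*\pi(\mu)\pi(\lambda)=\chi_\mu(\lambda)\pi(\mu)$, where $\chi_\mu$ runs over the characters of $\Z_N^2$. With $\widehat M(\mu)=\tr(M\pi(\mu)^*)$, this yields the standard identities
\begin{equation}\label{eq:weyl}
\A(M)[\lambda]=\frac1N\sum_\mu\widehat M(\mu)\,\big(g^*\pi(\mu)g\big)\,\chi_\mu(\lambda),\qquad
\|\A(M)\|^2=\sum_\mu p(\mu)|\widehat M(\mu)|^2 .
\end{equation}
We also have $\sum_\lambda g_\lambda g_\lambda^*=NI$, $p\le p(0)=1$, $\sum_\mu p(\mu)=N$ and $\|x\|^4\le Q(x)\le N\|x\|^4$. Finally,
\begin{equation}\label{eq:quartic}
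f_I(x)=Q(x)-2x^*\A^*(Y)x+\|Y\|^2 .
\end{equation}

\section{Hardness of Phase Retrieval from STFT Magnitude}\label{sec:main}

\subsection{Least-Squares Estimation with a Prescribed Window}

In (\ref{eq:quartic}), the data control the quadratic term but not the quartic one. We therefore look for a subspace on which $Q$ essentially depends only on the moduli of the coordinates, and is strictly convex in their squares. The data will confine the signal to this subspace and encode the graph in its phases.

For an integer $s$, let $P_s$ be the sum of the $s$ largest values of $p(\mu)^2$, and define
\[
\Delta_s(g)=1-2P_s/P .
\]
We show in Section \ref{sec:sic} that $\Delta_s(g)\ge-s/N$ for every window. A small positive value already implies hardness.

\begin{theorem}\label{th:all}
Fix $0<\epsilon\le1/3$ and let $N$ be sufficiently large. Suppose that the unit vector $g\in\C^N$ satisfies one of the following conditions for some $0<a\le1$:
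\begin{enumerate}
\item[(a)] $p(\ell,k)\ge a$ for all $|\ell|<N^\epsilon$ and all $k$, and $\Delta_s(g)\ge s^{-1/4}$ for some given $s\in[N^\epsilon,N^{3/4}]$.
\item[(b)] $g$ is supported on $W$ consecutive entries, each of modulus at least $a$, and $N^\epsilon\le W\le N^{1-\epsilon}$.
\end{enumerate}
Then, for every graph $\G$ with $q\le N^{\epsilon/25}$, one can compute data $Y$ and a number $\tau$, deterministically and in time polynomial in $N$ and $\log(1/a)$, such that
\[
\min f_I\le\tau\ \text{ if $\G$ is 3-colorable},\qquad \min f_I\ge\tau+1/N\ \text{ otherwise.}
\]
In case (a), moreover, $\|Y\|\le N^C/\sqrt a$.
\end{theorem}

Hence, minimizing $f_I$ is NP-hard along any efficiently computable sequence of such windows, say one for each prime $N$, with $\log(1/a)\le N^C$. In case (a) it is strongly NP-hard if $a\ge N^{-C}$. The first part of (a) asks only that the first $N^\epsilon$ matrices $G_\ell$ be invertible.

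\begin{proof}
\emph{Step 1: the subspace.} For $u\in\C^q$ write $t_j=|u_j|^2$. We construct $V\in\C^{N\times q}$, a real symmetric matrix $\Phi$, and numbers $\kappa\ge1$, $\theta\ge N^{-1/4}$ and $\eta\ge1/N$, such that
\begin{equation}\label{eq:sub}
\big|Q(Vu)/\kappa-t^T\Phi t\big|\le\eta\|u\|^4,\qquad \Phi\succeq\tfrac\theta2I,\qquad \eta q^4=o(\theta).
\end{equation}
In case (b), let the columns of $V$ be the unit impulses at $0,W,\dots,(q-1)W$. No section meets two of them, so $Q(Vu)=N\|g\|_4^4\sum_jt_j^2$. We take $\kappa=N\|g\|_4^4$, $\Phi=I$, $\theta=1$ and $\eta=1/N$.

In case (a), let the columns be $v_j=g_{\lambda_j}$, where $\lambda_1,\dots,\lambda_q$ are independent and uniform in $\Z_N^2$. Then
\[
Q(Vu)=\sum_{i,j,k,l}T_{ijkl}\,u_iu_j\bar u_k\bar u_l,\qquad
T_{ijkl}=\sum_\lambda\ip{v_i}{g_\lambda}\ip{v_j}{g_\lambda}\overline{\ip{v_k}{g_\lambda}\ip{v_l}{g_\lambda}} .
\]
Call a term \emph{balanced} if $\{i,j\}=\{k,l\}$ as multisets. We claim that every other term satisfies $\E|T_{ijkl}|^2\le P^2/s$.

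Suppose first that some index occurs exactly once, and condition on the other indices. Then $T_{ijkl}$ is a linear or antilinear functional of the remaining vector. For a unit vector $y$, (\ref{eq:weyl}) and the Cauchy--Schwarz inequality give $Q(y)=\sum_\mu p(\mu)|y^*\pi(\mu)y|^2\le\sqrt{PN}$. Since $Q(v_j)=P$, H\"older's inequality bounds the squared norm of the functional by $P^{3/2}(PN)^{1/4}$. Averaging over the remaining shift divides the squared norm by $N$. Therefore
\[
\E|T_{ijkl}|^2\le P^{7/4}N^{-3/4}\le P^2/s .
\]

The only other unbalanced terms are $T_{iikk}$ with $i\ne k$. Let $B=\sum_\lambda(g_\lambda\otimes g_\lambda)(g_\lambda\otimes g_\lambda)^*$, so that $\tr B^2=N^2P$. This operator commutes with $\pi(1,0)^{\otimes2}$ and $\pi(0,1)^{\otimes2}$, which commute with each other up to the factor $e^{4\pi i/N}$. Taking determinants on an eigenspace of $B$ shows that its dimension is at least $N/2$. Hence $\|B\|^2\le2NP$. With $y=v_i\otimes v_i$, averaging over $\lambda_k$ gives
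\[
\E|T_{iikk}|^2=N^{-2}\ip{B^3y}{y}\le N^{-2}\|B\|^2\ip{By}{y}\le2P^2/N .
\]
This proves the claim.

The balanced terms sum to $t^T(2\Gamma-PI)t$, where, by (\ref{eq:weyl}),
\[
\Gamma_{ij}=\ip{\A(v_iv_i^*)}{\A(v_jv_j^*)}=\sum_\mu p(\mu)^2\,\overline{\chi_\mu(\lambda_i)}\chi_\mu(\lambda_j).
\]
Each $\mu$ contributes a positive semidefinite matrix. Discarding the $s$ largest values of $p$ leaves a matrix $\Gamma'\preceq\Gamma$ with diagonal entries $P-P_s$. The remaining values satisfy $p(\mu)^2\le P/s$. Orthogonality of the characters thus gives $\E|\Gamma'_{ij}|^2\le P^2/s$ for $i\ne j$.

The sum of the squared moduli of all unbalanced $T_{ijkl}$ and all off-diagonal $\Gamma'_{ij}$ therefore has expectation at most $q^4P^2/s$. Each summand depends on at most four shifts. The method of conditional expectations finds, in polynomial time, shifts for which the sum is at most $(\eta P)^2$, where $\eta=2q^2/\sqrt s$. The factor $2$ absorbs rounding errors.

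Set $\kappa=P$, $\Phi=2\Gamma/P-I$ and $\theta=s^{-1/4}$. The first inequality in (\ref{eq:sub}) follows from Cauchy--Schwarz. Also $\Phi\succeq(\Delta_s-2\eta)I$, and $\eta q^4/\theta=2q^6s^{-1/4}\le2s^{-1/100}$. This proves (\ref{eq:sub}).

\emph{Step 2: a local description of the subspace.} Let $\mathcal I=[0,N)$ in case (a) and $\mathcal I=[0,N/2)$ in case (b). The columns of $V$ are supported in $\mathcal I$. Split $\mathcal I$ into consecutive blocks $J_0,\dots,J_r$ of length $q$ and a shorter remainder $J'$. In each square block $V_i$ of $V$, raise the singular values that are below $N^{-3}$ to $N^{-3}$. This changes $Q(Vu)$ by at most $Cq^{3/2}N^{-3/2}\|u\|^4$, so (\ref{eq:sub}) persists with $\eta$ doubled.

For $x\in\C^{\mathcal I}$, define
\[
u^{(i)}=V_i^{-1}x|_{J_i},\qquad
\Pi(x)=\sum_{i<r}\|u^{(i+1)}-u^{(i)}\|^2+\sum_{n\in J'}\big|x[n]-(Vu^{(r)})[n]\big|^2 .
\]
The Hermitian form $\Pi$ couples only entries at distance less than $2q$. It vanishes on the range of $V$. Since $\|u^{(i)}-u^{(0)}\|^2\le N\Pi(x)$, it also satisfies $\|x-Vu^{(0)}\|^2\le N^C\Pi(x)$.

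\emph{Step 3: encoding the graph.} Consider the Hermitian form $h(u)=\theta H(u)-2\cdot\one^T\Phi t$, and let
\[
F(u)=Q(Vu)/\kappa+h(u)+\one^T\Phi\one=(t-\one)^T\Phi(t-\one)+\theta H(u)+O(\eta\|u\|^4).
\]
Note that $\|u\|^4\le2q^2+2q\|t-\one\|^2$. By Lemma \ref{lem:col} and (\ref{eq:sub}), $\min F\le C\eta q^2=o(\theta/q^2)$ if $\G$ is 3-colorable, and $\min F\ge c\theta/q^2$ otherwise. The gap is much larger than $1/N$.

We impose the subspace constraint by a penalty. Let $\psi$ be a Hermitian form, and let $\Pi\succeq0$ satisfy $\operatorname{dist}(x,\ker\Pi)^2\le R\,\Pi(x)$. Since $Q(x)\ge\|x\|^4$, a minimizer of $Q+\psi+\rho\Pi$ has $\|x\|^2\le\|\psi\|$ and $\rho\Pi(x)\le\|\psi\|^2$. Projecting it onto $\ker\Pi$ shows that
\begin{equation}\label{eq:pen}
0\le\min_{\ker\Pi}(Q+\psi)-\min(Q+\psi+\rho\Pi)\le N^{-2}
\end{equation}
once $\rho$ is a sufficiently large polynomial in $N$, $R$ and $\|\psi\|$.

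Apply this on $\C^{\mathcal I}$ with $\psi(x)=\kappa h(u^{(0)})$, and define the Hermitian matrix $M$ by $-2x^*Mx=\psi(x)+\rho\Pi(x)$. Then $\|M\|\le N^C$, the entries of $M$ vanish at distance $2q$ or more from the diagonal, and
\begin{equation}\label{eq:value}
\min_{x\in\C^{\mathcal I}}\big(Q(x)-2x^*Mx\big)=\kappa\big(\min F-\one^T\Phi\one\big)+O(N^{-2}).
\end{equation}

\emph{Step 4: the data.} By (\ref{eq:weyl}), $\A^*\A$ multiplies $\pi(\mu)$ by $Np(\mu)$. The matrix $M$ is a combination of the $\pi(\ell,k)$ with $|\ell|<2q\le N^\epsilon$. In case (a), the array $Y=\A(\A^*\A)^{-1}M$ is therefore well defined and real. It satisfies $\A^*(Y)=M$ and $\|Y\|\le N^C/\sqrt a$. The theorem follows from (\ref{eq:quartic}) and (\ref{eq:value}).

In case (b), let $\mathcal B$ be the space of Hermitian matrices on $\mathcal I\times\mathcal I$ whose entries vanish at distance $W$ or more from the diagonal. The restriction of any $\A^*(Y)$ to $\mathcal I\times\mathcal I$ lies in $\mathcal B$. On a diagonal of a matrix in $\mathcal B$, the matrix $G_\ell$ acts as a convolution without wrap-around. Its first coefficient has modulus at least $a^2$, and the others have modulus at most $1$. Forward substitution shows that $\A$ is injective on $\mathcal B$, with an inverse of norm at most $(2/a)^{CN}$. Hence we can compute $Y_1$, with polynomially many bits, such that $\A^*(Y_1)$ agrees with $M$ on $\mathcal I\times\mathcal I$.

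Obtain $Y$ by subtracting $\rho'$ from $Y_1$ in every section that is disjoint from $\mathcal I$. In (\ref{eq:quartic}) this adds a form $\rho'\Pi'$ that vanishes on $\C^{\mathcal I}$. Every index outside $\mathcal I$ lies in such a section, so $\Pi'(x)\ge a^2\sum_{n\notin\mathcal I}|x[n]|^2$. A second application of (\ref{eq:pen}) reduces the problem to (\ref{eq:value}).
\end{proof}

We illustrate condition (a) with two common choices of window.

\begin{corollary}
For large $N$, condition (a) holds with $a=N^{-8}$ for:
\begin{enumerate}
\item the normalized rectangular window of length $W$, if $N$ is prime and $N^\epsilon\le W\le N-N^\epsilon$;
\item a uniformly random unit vector $g$, with probability tending to one.
\end{enumerate}
\end{corollary}
\begin{proof}
For the rectangular window and $|\ell|<N^\epsilon$, the product $g[n]g[n+\ell]$ is constant on an interval of length $W-|\ell|$ and zero elsewhere. Since $N$ is prime, the formula for the Dirichlet kernel gives $p(\ell,k)\ge N^{-4}$. The values $p(\ell,0)$ with $0\le\ell\le W/2$ give $P\ge W/32$. Since $p$ has sum $N$ and at most $2WN$ non-zero values, we also have $P\ge N/(2W)$. Thus $P\ge\sqrt N/8$, and $\Delta_s\ge1-2s/P\to1$ for $s=\lceil N^{1/3}\rceil$.

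Now let $g$ be random and $\mu\neq0$. Diagonalizing $\pi(\mu)$ shows that $\xi_\mu=\sqrt{N+1}\,g^*\pi(\mu)g$ is a linear image of the uniform distribution on a simplex, and hence is log-concave. It is centered, with $\E|\xi_\mu|^2=1$. If $2\mu\ne0$ then $\E\xi_\mu^2=0$, and otherwise $\xi_\mu$ lies on a line. So $\xi_\mu$ has a uniformly bounded density, in the plane or on that line, and uniformly exponential tails \cite{LV}.

A union bound gives $N^{-8}\le p(\mu)\le C(\log N)^2/N$ for all $\mu\ne0$, with probability tending to one. By Markov's inequality, again with probability tending to one, at least half of these $\mu$ satisfy $\big||\xi_\mu|^2-1\big|\ge N^{-1/20}$. Then
\[
P=\frac{2N}{N+1}+\sum_{\mu\ne0}\Big(p(\mu)-\frac1{N+1}\Big)^2\ge2+cN^{-1/10}.
\]
For $s=\lceil\sqrt N\rceil$ we have $P_s\le1+1/N$, and so $\Delta_s\ge cN^{-1/10}\ge s^{-1/4}$.
\end{proof}

\subsection{The Exceptional Windows}\label{sec:sic}

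A window is \emph{equiangular} if $p(\mu)=1/(N+1)$ for all $\mu\ne0$. These are the fiducial vectors of symmetric informationally complete measurements, whose existence in every dimension was conjectured by Zauner \cite{Zau,RBSC}. See \cite{ZW} for recent approximate constructions. The next statement explains the condition on $\Delta_s$. Its ingredients are known: the self-duality of $p$ \cite{Sus}, an uncertainty principle in the style of \cite{DS}, and the tightness of equiangular measurements \cite{Scott}.

\begin{proposition}
Every window satisfies $\Delta_s(g)\ge-s/N$. An equiangular window attains equality at $s=1$, and for such a window Algorithm \ref{alg} returns a global minimizer of $f_I$ for all data.
\end{proposition}
\begin{proof}
Taking $M=gg^*$ in (\ref{eq:weyl}) shows that $p=Up$, where $U$ is the unitary matrix with entries $\chi_\mu(\lambda)/N$. Let $p'$ keep the $s$ largest entries of $p$. Then $\ip{p}{p'}=\ip{p}{Up'}=P_s$ and $|\ip{p'}{Up'}|\le\|p'\|_1^2/N\le sP_s/N$. Consequently,
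\[
4P_s^2\le P\,\|p'+Up'\|^2\le2PP_s(1+s/N),
\]
which is the first claim.

For an equiangular window, $P=2N/(N+1)$, so $\Delta_1=-1/N$. By (\ref{eq:weyl}), $\A^*\A(M)=\frac N{N+1}(M+(\tr M)I)$. In particular $Q(x)=\frac{2N}{N+1}\|x\|^4$, and (\ref{eq:quartic}) is minimized by the output of Algorithm \ref{alg}.
\end{proof}

\begin{algorithm}[h]
\caption{Exact LS estimation with an equiangular window}\label{alg}
\textbf{Input:} The data $Y$.\\
\textbf{Output:} A global minimizer $\hat x$ of $f_I$.
\begin{enumerate}
\item Compute the largest eigenvalue $\sigma$ of $\A^*(Y)=\sum_\lambda Y[\lambda]g_\lambda g_\lambda^*$ and a unit eigenvector $v$.
\item Return $\hat x=\sqrt{\max(\sigma,0)(N+1)/(2N)}\;v$.
\end{enumerate}
\end{algorithm}

For these windows, $\A^*(Y)$ and the unconstrained LS solution differ by a positive factor and a multiple of the identity. The algorithm of \cite{BE} therefore finds the same eigenvector. Unless $\mathrm{P}=\mathrm{NP}$, Theorem \ref{th:all} cannot extend to an efficiently computable sequence of equiangular windows. We do not determine the complexity for windows that nearly saturate the bound without being equiangular.

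\subsection{The Griffin--Lim Problem}

We turn to $f_A$, where the data are non-negative and the penalties used above are not available. Let
\[
g[n]=\sqrt{8/(3W)}\,\cos^2(\pi n/W),\qquad |n|\le W/2,
\]
be the normalized Hann window. The usual choice in audio processing is $L=W/4$ and $K=W$.

\begin{theorem}\label{th:GL}
For the Hann window, with $W$ and $N$ part of the input, minimizing $f_A$ is strongly NP-hard, both over $\C^N$ and over $\mathbb R^N$. This holds for $L=W/4$, $K=W$, and also for $L=1$, $K=N$.
\end{theorem}
\begin{proof}
In both cases the STFT is a tight frame with bound $K/L$. Write $b=\sqrt Y$ and let $g_\lambda$ denote the frame vectors. Eliminating $x$ as in \cite{WdM} gives
\begin{equation}\label{eq:dual}
\min_{x\in\C^N}f_A=\|b\|^2-\frac LK\max_{|u_\lambda|=1}\|y\|^2,\qquad y=\sum_\lambda b_\lambda u_\lambda g_\lambda .
\end{equation}
We take $b$ to be supported on the atoms $g_{m,k}[n]=g[n-m]e^{2\pi ik(n-m)/W}$, with $m\in\frac W4\Z$ and $k\in\Z_W$. Up to unimodular factors, they belong to both frames.

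Atoms with $|m-m'|\ge W$ are orthogonal. Otherwise,
\begin{equation}\label{eq:decay}
|\ip{g_{m,k}}{g_{m',k'}}|\le C(1+|k-k'|)^{-3},
\end{equation}
where the distance is taken modulo $W$. Indeed, $W g[n-m]g[n-m']$ samples a piecewise smooth $C^1$ function of $(n-m)/W$. The third differences of $g[n-m]g[n-m']$ thus have $\ell_1$ norm $O(W^{-3})$, and we may sum by parts three times.

\emph{The data.} Let $\G$ be planar and drawn as in Lemma \ref{lem:draw}. Put $D=4q^{12}$, $W=16D^2$ and $N=3W(1+\max_vs_v)$. Let $m_v=3Ws_v$ and $k_e=W/4+Dt_e$, and note that $4$ divides $k_e$. We set $b=1$ on the following sets of atoms, which we call \emph{rods}.
\begin{itemize}
\item The rod of a vertex $v$ consists of the $g_{m_v,k}$ for all integers $k$ from $W/4+D\min I_v$ to $W/4+D\max I_v$.
\item The rod of an edge $e=vw$ with $s_v<s_w$ consists of the $g_{m,k_e}$ for $m=m_v+W,\ m_v+\frac32W,\dots,\ m_w-W$.
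\end{itemize}
Let $\delta=D^{-3/2}$. Each edge also receives three \emph{links}, namely the atoms
\[
g_{m_v+W/4,\,k_e},\qquad g_{m_v+W/4,\,k_e+4},\qquad g_{m_w-W/4,\,k_e},
\]
with $b=\delta$, $\omega\delta$ and $\delta$, respectively. The weight $\omega$ is chosen below. Elsewhere $b=0$.

\emph{Rods are rigid.} Inside a vertex rod, the inner products are $2/3$ and $1/6$ at distances one and two, and vanish beyond that. Inside an edge rod, they are $1/6$ for consecutive atoms and vanish otherwise. Let $x_r$ be the sum of the atoms of rod $r$. Let $\zeta_r$ be the phase $u_\lambda$ of its first atom, and let $d_r=\max_{\lambda\in r}|u_\lambda-\zeta_r|$. A rod has $O(qD)$ atoms, so Cauchy--Schwarz gives
\begin{equation}\label{eq:rod}\Big\|\sum_{\lambda\in r}u_\lambda g_\lambda\Big\|^2=\|x_r\|^2-\sum_{\{\lambda,\lambda'\}\subset r}\ip{g_\lambda}{g_{\lambda'}}|u_\lambda-u_{\lambda'}|^2\le\|x_r\|^2-\frac{c\,d_r^2}{qD}.
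\end{equation}
If atoms of different rods overlap in time, then their frequencies are at least $D$ apart, and one of them is among the $O(q^2)$ atoms of the edge rods. By (\ref{eq:decay}), all such pairs contribute $O(q^2D^{-2})$ to $\|y\|^2$.

\emph{Links enforce the coloring.} The sum of $g_{m_v,k}$ over all $k\in\Z_W$ is $Wg[0]$ times the impulse at $m_v$. Its inner product with a link adjacent to $v$ is $Wg[0]g[W/4]=4/3$. By (\ref{eq:decay}) and Lemma \ref{lem:draw}, the inner product of $x_v$ with that link is $4/3+O(D^{-2})$.

Each link meets only one atom of its own edge rod. The overlap has length $W/4$ and is centered at distance $5W/8$ from the vertex. The inner products of $x_e$ with its three links are therefore $\beta_0$, $-\beta_4$ and $\beta_0$, where
\[
\beta_j=\frac2{3W}\sum_{|n|\le W/8}\Big(\cos\frac{2\pi n}W-\frac1{\sqrt2}\Big)^2\cos\frac{2\pi jn}W .
\]
The minus sign is $e^{-2\pi i\cdot4\cdot5/8}$. Both $\beta_0$ and $\beta_4$ tend to limits in $(0,1)$ as $W\to\infty$. For $\beta_4$, this holds because the squared factor decreases strictly in $|n|$ while the last cosine runs through half a period. All other rods contribute $O(D^{-2})$ to the inner product with a link.

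For unimodular $\zeta,\zeta'$ with $\re(\zeta\bar\zeta')=\gamma$, define
\[
\varphi_0(\gamma)=|\tfrac43\zeta+\beta_0\zeta'|,\qquad \varphi_4(\gamma)=|\tfrac43\zeta-\beta_4\zeta'| .
\]
These are square roots of positive affine functions of $\gamma\in[-1,1]$. Both are uniformly strictly concave, $\varphi_0'\ge c$ and $\varphi_4'\le-c$. Choose $\omega=-\varphi_0'(-\frac12)/\varphi_4'(-\frac12)$, so that $\varphi_0+\omega\varphi_4$ is maximal at $-\frac12$. Let
\[
\Psi(\zeta)=\sum_{e=vw}\Big[(\varphi_0+\omega\varphi_4)\big(\re(\zeta_v\bar\zeta_e)\big)+\varphi_0\big(\re(\zeta_w\bar\zeta_e)\big)\Big],
\]
and let $\Psi^*$ be the sum of the maxima of the individual terms.

If $\G$ is 3-colorable, then $\max\Psi=\Psi^*$. Conversely, $\Psi(\zeta)\ge\Psi^*-\xi^2$ implies $|\re(\zeta_v\bar\zeta_e)+\frac12|\le C\xi$ and $|\zeta_w-\zeta_e|\le C\xi$ on every edge. If $\G$ is not 3-colorable, Lemma \ref{lem:col} thus gives $\max\Psi\le\Psi^*-c/q^2$.

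\emph{The optimal value.} Expand $\|y\|^2$, optimize the phases of the links, and put $d=\max_rd_r$. By (\ref{eq:decay}) and (\ref{eq:rod}),
\[
\|y\|^2\le\sum_r\|x_r\|^2+2\delta\Psi(\zeta)+C\delta qd-\frac{c\,d^2}{qD}+O(q^2D^{-2}+q^2\delta^2),
\]
with equality up to the error term when $d=0$. The two terms involving $d$ sum to at most $C\delta^2q^3D$. Hence
\[
\max\|y\|^2=\sum_r\|x_r\|^2+2\delta\max\Psi+O(q^3D^{-2}).
\]
The gap $c\delta/q^2$ is of order $q^{-20}$, while the error is $O(q^{-21})$. With (\ref{eq:dual}), this proves the complex case.

For real signals, place the same values of $b$ on the conjugate atoms as well. In (\ref{eq:dual}), with $y$ defined as before, $\|y\|^2$ is then replaced by $4\|\re y\|^2=2\|y\|^2+2\re\ip{y}{\bar y}$. Our $O(q^2D)$ atoms have frequencies within $O(qD)$ of $W/4$, so (\ref{eq:decay}) gives $|\ip{y}{\bar y}|=O(q^2D/W^2)$. This is absorbed in the error.
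\end{proof}

\subsection{High-Dimensional Signals}

Consider signals on $\Z_N^d$, with $L=1$ and $K=N$ in each coordinate. Identity (\ref{eq:lag}) then holds with the factor $N^d$. In ptychography the probe stays fixed while the field of view grows. In this regime we can classify all windows.

\begin{theorem}\label{th:dim}
Let $g\ne0$ be a fixed window on $\Z^d$, with algebraic entries and finite support $\Omega$. Let $f$ be either $f_I$ or $f_A$.
\begin{enumerate}
\item If $\Omega$ lies on a line, a signal with $f(x)\le\min f+\xi$ can be found in time polynomial in $N$, $1+\|Y\|_\infty$ and $1/\xi$.
\item Otherwise, minimizing $f$ is strongly NP-hard. For every fixed $r$, it remains so when $Y\ge0$ differs entrywise by at most $N^{-r}$ from the spectrogram of a known signal with entries in $\{0,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Omega$ lies on a line with primitive direction $e$, then each section involves a bounded number of consecutive entries of one cycle of the map $n\mapsto n+e$. A minimizer is polynomially bounded, so each entry can be restricted to a grid of polynomial size. Dynamic programming around each cycle proves the first claim.

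For the second claim, constants may depend on $g$, and we divide $f$ by $N^d$.

\emph{Deconvolution.} If $h\ne0$ is a fixed polynomial and $y$ has degree at most $N$ in each variable, then the $\ell_2$ norms of the coefficients satisfy
\begin{equation}\label{eq:deconv}
\|hy\|\ge N^{-C}\|y\| .
\end{equation}
In one variable, each coefficient of $y$ is bounded by the $\ell_1$ norm of the coefficients of $(t-\rho)y(t)$. To see this, solve from the top if $|\rho|\le1$, and from the bottom otherwise. Factoring $h$ gives $\|hy\|\ge N^{-C}\|h_0y\|$, where $h_0$ is the leading coefficient and $C$ depends only on the degree. In several variables, apply this to the first variable with the others frozen on the unit circle, integrate, and repeat with $h_0$.

\emph{Geometry.} Let $\ell$ be an extreme point of the convex hull of $\Omega-\Omega$, and choose $\ell'\in\Omega-\Omega$ linearly independent of $\ell$. Extremality implies that $\ell=\alpha-\alpha'$ for a unique pair $\alpha,\alpha'\in\Omega$, and that $j\ell\notin\Omega-\Omega$ for $|j|\ge2$. Write $(s,t)$ for the point $s\ell+t\ell'$. Fix an integer $J\ge2$ such that every $(s,t)\in\Omega-\Omega$ has $|s|,|t|<J$.

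Given a planar $\G$, form the planar graph $\G'$ by completing each edge to a triangle with a new vertex. For unimodular $u$,
\begin{equation}\label{eq:xy}
\sum_{vw\in E(\G')}|u_v+u_w|^2=3|E(\G)|+H(u).
\end{equation}
Draw $\G'$ by Lemma \ref{lem:draw}. Represent a vertex $v$ by the points $(2Js_v,t)$ with $J\min I_v\le t\le J\max I_v$. Represent an edge $e=vw$, $s_v<s_w$, by the row of points $(s,Jt_e)$ between the two vertices. Remove the point $n_e=(2Js_v+J,Jt_e)$ from this row, and attach the two remaining pieces to $v$ and $w$, respectively. A vertex with its attached pieces is a \emph{cluster}.

Each cluster is connected by steps $\pm\ell,\pm\ell'$. No section meets two clusters or two of the points $n_e$. Exactly two sections contain both $n_e$ and a cluster point. In one of them the only cluster point is $n_e-\ell$, and in the other it is $n_e+\ell$. We call these two sections \emph{special}. Take $N=Cq$ large enough that the drawing fits in a box of side $N/4$.

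\emph{The data.} Let $x^0$ be the indicator of the clusters, and let $\delta$ be a sufficiently high fixed power of $1/N$. In the two special sections of $e$, let $Y$ be the spectrogram of $x^0$ with the entry at $n_e$ changed to $\delta$ and to $-\delta$, respectively. In all other sections, let $Y$ be the spectrogram of $x^0$. Then $Y\ge0$, and $Y$ is within $O(\delta)$ of the spectrogram of $x^0$.

\emph{Upper bound.} Let $x$ equal a unimodular number $u_v$ on the cluster of $v$, equal $\delta\zeta_e$ at $n_e$ with $|\zeta_e|\le1$, and vanish elsewhere. Only the sections containing some $n_e$ have a residual. Those containing a given $n_e$ contribute
\begin{equation}\label{eq:cost}
\delta^2\big(w_-|\zeta_e-u_v|^2+w_+|\zeta_e+u_w|^2+w_0|\zeta_e|^2\big)+O(\delta^3).
\end{equation}
For $f_I$, the main terms come from the lags $\pm\ell$ of the special sections in (\ref{eq:lag}). They give $w_\pm=2|g[\alpha]g[\alpha']|^2$ and $w_0=0$.

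For $f_A$, write $|X|-\sqrt Y=(|X|^2-Y)/(|X|+\sqrt Y)$. In the two special sections, the denominators are $2|g[\alpha']|+O(\delta)$ and $2|g[\alpha]|+O(\delta)$. The other sections containing $n_e$ have $Y=0$ and contribute their energy. This gives
\[
w_-=\tfrac12|g[\alpha]|^2,\qquad w_+=\tfrac12|g[\alpha']|^2,\qquad w_0=\|g\|^2-|g[\alpha]|^2-|g[\alpha']|^2 .
\]
In both cases, the bracket in (\ref{eq:cost}) is minimized over $\C$ at a point with $|\zeta_e|\le1$. Its minimum is $c_0+c_1|u_v+u_w|^2$, where $c_0$ is a constant and $c_1=w_-w_+/(w_-+w_++w_0)>0$.

\emph{Lower bound.} Let $x$ be a minimizer, so that $f(x)\le Cq\delta^2$. If $f=f_A$, then $|X|$ and $Y$ are bounded, and so $f_I(x)\le Cq\delta^2$ as well. By (\ref{eq:lag}), $\|G_j(x_j-x^0_j)\|\le N^C\delta$ for every lag $j$.

Any point farther than a constant from the drawing lies in a section with zero data. The equation at lag zero gives $|x[n]|^2\le N^C\delta$ there. On a box that contains the remaining points, $G_j$ acts as a convolution without wrap-around. Thus (\ref{eq:deconv}) gives
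\[
\|x_j-x^0_j\|\le N^C\delta\qquad\text{for }j=0,\ell,\ell' .
\]
Put $\xi=N^C\sqrt\delta$. Following paths in each cluster, we find unimodular numbers $u_v$ such that $x$ is within $\xi$ of $u_v$ on the cluster of $v$, and within $\xi$ of zero off the clusters.

Set $\zeta_e=x[n_e]/\delta$. By uniqueness of the pair $\alpha,\alpha'$, the equation at lag $\ell$ involves a single product of two entries of $x$ in each section. In the special sections, we keep only the lags $\pm\ell$. For $f_A$, the denominators above have now changed by $O(\xi)$, and we also keep the energy of $x[n_e]$ in the sections with zero data. We obtain
\[
f(x)\ge(1-C\xi)\,\delta^2\sum_e\Big(w_-\big|\zeta_e\overline{x[n_e-\ell]}-1\big|^2+w_+\big|\zeta_e\overline{x[n_e+\ell]}+1\big|^2+w_0|\zeta_e|^2\Big).
\]
In particular, $|\zeta_e|\le C\sqrt q$. Replacing $x[n_e-\ell]$ and $x[n_e+\ell]$ by $u_v$ and $u_w$ changes the sum by at most $N^C\xi$. Together with the upper bound and (\ref{eq:xy}), this yields
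\[
\min f=\delta^2\Big(3(c_0+c_1)|E(\G)|+c_1\min_{|u_j|=1}H(u)+O(N^C\sqrt\delta)\Big).
\]
The constant $C$ does not depend on $\delta$, so Lemma \ref{lem:col} completes the reduction.
\end{proof}

\subsection{Hardness in a Noise-Free Environment}

Exact data can be inverted efficiently when $L=1$ and all $G_\ell$ are invertible \cite{BE}. Our last theorem shows that each of these hypotheses is needed. Here the windows are constructed for the purpose, although they do not depend on the graph. The data are specified exactly by the rational arrays $z_\ell$.

\begin{theorem}\label{th:exact}
In each of the following settings, it is NP-hard to distinguish exact spectrograms from non-negative data with $\min f_I\ge N^{-C}$:
\begin{enumerate}
\item $L=1$, $N=4M^2$, and the window has four non-zero entries, $g[0]=g[M-1]=g[N/2]=1$ and $g[M]=2$.
\item $L\ge2$ is any fixed step, and the window is taken from an efficiently computable sequence for which every $G_\ell$ is invertible.
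\end{enumerate}
In particular, it is NP-hard to approximate $\min f_I$ within any factor.
\end{theorem}
\begin{proof}
For the first window, $G_0$ is strictly diagonally dominant. Each of the lags
\[
\pm1,\qquad \pm M,\qquad \pm(M-1),\qquad N/2\pm M,\qquad N/2\pm(M-1)
\]
occurs once among the differences of the support, so its matrix $G_\ell$ is a non-zero multiple of a shift. The lag $N/2$ occurs twice and gives $2\re x_{N/2}$. All other $G_\ell$ vanish. The spectrogram is therefore equivalent, with bounded condition number, to the values of $|x|^2$, of $x_\ell$ at these ten lags, and of $\re x_{N/2}$.

Draw a planar graph $\G$ as in the previous proof, with $J=2$. Take $M$ larger than three times every coordinate. Identify $(s,t)$ with $s+tM$ in a first layer, and with $s+tM+N/2$ in a second layer. Put the vertices in the first layer. For an edge $e=vw$, attach to $v$ the row from $v$ to $n_e$ in the first layer. Attach to $w$ the row from $n_e$ to $w$ in the second layer. Both rows include their endpoints.

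Each cluster is connected by the lags $1$, $M$ and $N/2$. The only pairs from different clusters that occur at a measured lag are $(n_e,n_e+N/2)$. Prescribe $|x|^2=1$ on the clusters and $|x|^2=0$ elsewhere. Prescribe the value $1$ for the measured products within a cluster, the real part $-\frac12$ for the pairs $(n_e,n_e+N/2)$, and $0$ for all other products. Every section meets at most one cluster or exactly one such pair, so the resulting data are non-negative.

A signal matches the data if and only if it vanishes off the clusters, equals a unimodular constant $u_v$ on each cluster, and satisfies $\re(u_v\bar u_w)=-\frac12$ on every edge. If $f_I(x)\le\xi^2\le1$, the same conditions hold up to an error $N^C\sqrt\xi$. Lemma \ref{lem:col} proves the first claim.

For the second claim, define $g'$ on $\Z_{LN}$ by $g'[Ln]=g[n]$, and leave the other entries free. Each value $\sum_ng'[n]\overline{g'[n-\ell]}e^{-2\pi ikn/(LN)}$ is a non-zero polynomial in the free entries and their conjugates. Indeed, the monomial $g'[1]\overline{g'[1-\ell]}$ occurs exactly once if $L$ divides $\ell$, and the monomial $\overline{g'[-\ell]}$ occurs exactly once otherwise. These $(LN)^2$ polynomials have degree at most two. We can therefore fix the real and imaginary parts of the free entries one at a time, in $\{1,\dots,2(LN)^2+1\}$, so that none of the polynomials becomes identically zero. The tests are exact computations in a cyclotomic field and take polynomial time. All matrices $G_\ell$ of $g'$ are then invertible.

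Use the data $Y'[m,k]=Y[m,k\bmod N]$ with step $L$. The section $m=M^2$ has zero data, which forces $x[n]=0$ whenever $L$ does not divide $n$. On the remaining entries we recover the first problem. The free entries have moduli between $1$ and $N^C$, so the gap remains inverse polynomial.
\end{proof}

\section{Conclusion}\label{sec:concl}

We showed that LS estimation from STFT magnitude is NP-hard for prescribed windows, including those in common use. For a fixed two-dimensional probe it is hard even at polynomially small noise levels. Unless $\mathrm{P}=\mathrm{NP}$, an efficient method must therefore give up exact optimality, as is done in \cite{BE}, or assume more about the data. The equiangular windows show that this conclusion does depend on the window.

Several questions remain. We have not classified the long windows that nearly saturate the bound on $\Delta_s$. The first three theorems concern solutions of inverse polynomial accuracy, and leave open the best approximation factor for standard windows. It would also be interesting to know whether noise-free recovery with $L>1$ is hard for the rectangular or the Hann window.

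\end{document}
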